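# Approximately Sound Abstraction of Theme Aspect Argumentation Models: Bounded Expansion and Tower-Size Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

The theme aspect argumentation model identifies fallacies by checking an argumentation graph against an interpretation in a Boolean algebra. Realistic algebras are very large, and the model's authors ask whether they can be abstracted soundly. We answer this question for finite algebras, the core constraints, and randomised abstraction by Boolean homomorphisms. Soundness is approximate: a model must be reported, with probability at least 2/3, if its effective aspects have weighted distance more than δ from those of every fallacy-free model. Consider properly typed argumentations whose graphs lie in a subgraph-closed class and whose statements have at most k themes, for fixed k ≥ 2. We prove that abstractions of size depending only on δ exist if and only if the class has bounded expansion. The same condition characterises when small violations on individual edges can always be removed by one small change of interpretation. We then bound the number of atoms needed. For forests, O(δ⁻³) atoms suffice. For graphs of a fixed, sufficiently large maximum degree, the least possible number is a tower of twos whose height lies between Ω(δ^(−1/2)) and O(δ⁻¹).

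## 1. Introduction

Arisaka, Nakai, Kawamoto and Ito (2022) treat a fallacy as a violation of formal constraints. Their model records who attacks or supports whom, interprets each statement in a Boolean algebra, and checks that the two records agree. A distinctive feature is that both weakening and strengthening a statement count as supporting it. A support therefore requires two propositions to be comparable, without saying which entails which.

### 1.1 The big picture

An algebra generated by $m$ independent propositions has $2^m$ atoms, so practical checks must ignore detail. Arisaka et al. illustrate this by treating a summer house as a house and fire insurance as property insurance. They leave open whether such abstraction can be guaranteed sound. Without a guarantee, passing an abstract check says nothing about the original argumentation.

### 1.2 The high-level research problem: when can detail be ignored?

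No small algebra can expose every violation, since a violation may concern very few possibilities. One can instead ask that every *substantial* fallacy be exposed, meaning one that no slight reinterpretation removes. The difficulty is that many negligible violations may together form a substantial fallacy. Each support may be easy to repair while the repairs conflict.

### 1.3 A solution to the high-level research problem: bounded expansion

We show that the obstruction is graph-theoretic. Under the assumptions stated in the abstract, abstractions of bounded size exist exactly when the graphs do not contain arbitrarily dense graphs subdivided a fixed number of times. This condition is known as bounded expansion. It covers reply trees, planar graphs and graphs of bounded degree.

### 1.4 The low-level research problem: how much detail must remain?

The proof of sufficiency passes through many scales of precision. On graphs of bounded degree, each scale costs an exponential. One would expect a much better method when every statement interacts with only a constant number of others.

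### 1.5 A solution to the low-level research problem: a tower is necessary

No homomorphic abstraction avoids the tower. We construct networks in which coarse differences of meaning fix the direction of entailment along much finer supports. Those supports then fix still finer ones. The construction uses one theme, no pointers and no attacks.

### 1.6 Contributions and the structure of the paper

- We define approximate soundness and explain how small violations accumulate (Sections 3 and 4).
- We characterise the subgraph-closed classes that admit abstractions of bounded size (Theorem 1, Section 5).
- We prove tower-type upper and lower bounds for bounded degree, and a cubic upper bound for forests (Theorem 2 and Proposition 4, Section 6).
- For bounded degree, we obtain a repair that changes *every* statement only slightly (Theorem 3, Section 6).

The longer proofs are in the appendix.

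## 2. Related Work: A Survey

### 2.1 Abstraction and argumentation

Soundness of abstraction comes from Cousot and Cousot (1977). Laplante et al. (2007) relax it through property testing, and we adopt that idea. Within argumentation, Arisaka and Dauphin (2018) and Saribatur and Wallner (2021) merge arguments and study the effect on acceptability. Here the graph stays fixed and the algebra shrinks. Hunter (2023) studies constraints on deductive instantiations of bipolar graphs. We know of no earlier size bound for sound abstraction of the theme aspect argumentation model.

### 2.2 Testing and repair

An atom assigns a truth value to every statement, so a weighted model is a distribution on long bit strings. Our distance is a weighted form of the one used by Goldreich and Ron (2023) for such distributions. Routing comparisons through a few intermediate points is familiar from local monotonicity reconstruction (Saks and Seshadhri, 2010). There the order is given, whereas our repair must also choose it.

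### 2.3 Sparse graphs

Bounded expansion is due to Nešetřil and Ossona de Mendez (2012). We use its characterisation by weak colouring numbers (Zhu, 2009). Joret et al. (2019) apply these numbers to posets of bounded height. The closest theorem in form is that of Esperet, Harms and Kupavskii (2022): a subgraph-closed class has constant-size sketches for bounded distances exactly when it has bounded expansion. Their sketches describe the graph, while our abstractions concern propositions placed on a known graph.

Our tower construction uses the depth-robust graphs of Schnitger (1983) and fault pruning in expanders in the manner of Leighton and Maggs (1992). Forcing one exponential per level recalls Gowers (1997).

## 3. Abstraction of Theme Aspect Argumentation Models

### 3.1 Technical preliminaries

We recall the model of Arisaka et al. (2022). A typed argumentation graph is a finite directed graph with a typing function $\Pi$. Each statement and each edge carries a non-empty set of *themes*. Each edge is also an attack, a support, or both. A statement is an ordinary statement $a$, a pointer $t.a$ to an ordinary statement, or a pointer $t.\mathcal C$ to the summary of a theme $t$.

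All our algebras are finite. We identify the algebra $D$ with the power set of its set $W$ of atoms, which we call *worlds*. An interpretation $\mathcal I$ assigns sets of *aspects* $\mathcal I(T,s)\subseteq D$ and $\mathcal I(T,\omega)\subseteq D$ to each theme set $T$ and statement $s$. The *effective aspect* of $s$ for $T$ is $\bigcap\mathcal I(T,s)$, where we read an empty intersection as $W$.

A model is *normal* if it satisfies the following **Core** constraints.

- **aass.** For every edge and every non-empty set $T$ of its themes, both ends have non-empty aspect sets for $T$. Their effective aspects differ if the edge is an attack, and are comparable under inclusion if it is a support.
- **i, vi.** $\mathcal I(T,s)\subseteq\mathcal I(T,\omega)$ and $\mathcal I(\emptyset,s)=\emptyset$.
- **bat, mat.** $\mathcal I(T,\omega)$ is empty or a subalgebra, and is monotone in $T$.
- **manss.** $\mathcal I(T,s)$ is monotone in $T$ unless $s$ is a summary pointer.
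- **pr.** $\mathcal I(T,a)\subseteq\mathcal I(T\cap\Pi(a),a)$. For a pointer $s$ with prefix $t$, put $T'=T\cap(\Pi(s)\cup\{t\})$. Then $\mathcal I(T,s)$ is contained in $\mathcal I(T',a)$ if $s=t.a$, and in $\mathcal I(T',s)$ if $s=t.\mathcal C$.
- **ss.** If $T\subseteq\Pi(s)$ and $\mathcal I(T,s)\ne\emptyset$, the effective aspect is neither $\emptyset$ nor $W$.

We write $[n]=\{1,\dots,n\}$. The tower function is given by $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$, with real arguments rounded down.

### 3.2 The degree of a fallacy

**Definition 1 (Proper graphs and skeletons).** A typed graph is *proper* if every theme of an edge belongs to both its ends, no statement attacks itself, and every pointer $t.a$ has its target in the graph with $\Pi(t.a)\subseteq\Pi(a)$. Its *skeleton* is the simple undirected graph joining the ends of each edge and joining each $t.a$ to $a$. ♠

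Properness can be checked without the algebra, and we assume it throughout. Its first condition strengthens the constraint **tr** of Arisaka et al., which asks for only one shared theme.

**Definition 2 (Coherence).** An *occurrence* is a pair $(T,s)$ with $\emptyset\ne T\subseteq\Pi(s)$. Occurrences are connected as follows.

- There is an *arc* $(T',s)\to(T,s)$ if $T\subsetneq T'$ and $s$ is not a summary pointer.
- There is an *arc* $(T,a)\to(T,t.a)$ for each occurrence $(T,t.a)$.
- There is an undirected *link* between $(T,s)$ and $(T,s')$ if $s\ne s'$ and a support between them carries all themes in $T$.

A family $y=(y_v)$ of sets indexed by occurrences is *coherent* if $y_u\subseteq y_v$ for every arc $u\to v$, and the ends of every link receive comparable sets. We write $x_v$ for the effective aspect of $v$ in the given model. ♠

**Definition 3 (Fallacy degree).** A *weighted model* has a positive probability distribution $\mu$ on worlds and a probability distribution $\nu$ on occurrences. Put
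$$\operatorname{dist}(x,y)=\sum_v\nu(v)\,\mu(x_v\triangle y_v).$$
The *fallacy degree* is the infimum of this distance over the effective aspects $y$ of normal models on the same typed graph. These models may split each world into finitely many parts that share its weight. ♠

Thus $\mu$ says how much a possibility matters, and $\nu$ how much an occurrence matters.

The *canonical interpretation* $\mathcal I_y$ of a family $y$ has $\mathcal I_y(T,\omega)=D$. Its set $\mathcal I_y(T,s)$ consists of all supersets of $y_{(T\cap\Pi(s),s)}$, and is empty when $T\cap\Pi(s)=\emptyset$.

**Lemma 1 (Normality and coherence).**

1. The effective aspects of a normal model are coherent.
2. Suppose $y$ is coherent, never takes the values $\emptyset$ and $W$, and distinguishes the ends of each attack for every non-empty set of its themes. Then $\mathcal I_y$ is normal.
3. The fallacy degree is the minimum of $\operatorname{dist}(x,y)$ over coherent families $y$ of subsets of $W$.

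**Remark 1 (What the degree measures).** The degree concerns effective aspects. A violation that leaves them coherent has degree zero. An example is an attack between equal effective aspects, which an arbitrarily small change repairs. Such inequality constraints pose no soundness problem: sets that differ after an abstraction also differ before it. ♣

### 3.3 Sound abstraction

Up to isomorphism, every surjective Boolean homomorphism from $D$ has the form $z\mapsto z\cap Q$ for some $Q\subseteq W$. Applying it to all aspects gives the *abstract model on $Q$*, whose effective aspects are $x_v\cap Q$. For instance, identifying "summer house" with "house" discards the worlds on which those aspects differ.

**Definition 4 (Abstraction schemes).** A *scheme of size $q$* is a randomised procedure that knows the typed graph, $W$, $\mu$ and $\nu$. It picks at most $q$ worlds, one at a time. Its only access to $\mathcal I$ is the abstract model on the worlds picked so far. It then passes or reports the model.

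The scheme is *$\delta$-sound* if it passes each normal model with probability at least $2/3$, and reports each model of fallacy degree greater than $\delta$ with probability at least $2/3$.

A *$(\mathcal K,k)$-model* is a weighted model with skeleton in the graph class $\mathcal K$ and at most $k$ themes per statement. We write $q_k(\mathcal K,\delta)$ for the least size of a scheme that is $\delta$-sound on all these models, or $\infty$ if there is none. ♠

## 4. Understanding Small Violations

**Definition 5 (Loss and defect).** The *loss* from $u$ to $v$ is $\mu(x_u\setminus x_v)$. The *defect* of an arc is its loss. The defect of a link is the smaller of its two losses. ♠

The *sampling scheme* draws worlds independently from $\mu$. It reports exactly when the abstract effective aspects are not coherent.

**Proposition 1 (Sampling).** The sampling scheme never reports a normal model. With $\lceil2/\varepsilon\rceil$ worlds, it reports a model having a defect greater than $\varepsilon$ with probability at least $2/3$.

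**Proof.** Restriction preserves coherence. A defect greater than $\varepsilon$ is exposed once the sample meets at most two specified sets, each of weight greater than $\varepsilon$. The probability of missing one is at most $2e^{-2}<1/3$. □

Every report thus has an exact explanation, consisting of two occurrences and at most two worlds. The remaining question is whether small defects imply a small fallacy degree.

**Example 1 (A harmless drift).** Take one theme, an even number $N$, and the uniform distribution on $[2N]$. Along a path of supports, let $x_i=\{i+1,\dots,i+N\}$ for $0\le i\le N$. Every defect is $1/(2N)$, although the ends contradict each other. Replacing each odd-indexed set by the intersection of its neighbours gives a coherent family. No set changes by more than $1/N$. ♣

**Example 2 (Violations that accumulate).** There are $2M$ equally likely causes of an accident, arranged in pairs $(i,0),(i,1)$. For $\lambda\in\{0,1\}^M$, a statement says that the cause lies in $x_\lambda=\{(i,\lambda_i):i\in[M]\}$. Statements support each other when their labels differ in one coordinate. There is one theme, and $\nu$ is uniform.

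Every defect is $1/(2M)$. However, on each edge in direction $i$, a coherent family must change one end at a world of the $i$-th pair. These edges form a perfect matching for each $i$. The fallacy degree is therefore at least $1/4$. ♣

**Remark 2 (The role of two-way support).** If every link had a prescribed direction, coherence would be a condition on each world separately. Removing all offending worlds from all sets would repair the family, so $O(1/\delta)$ samples would suffice on every graph. Compare Goldreich and Ron (2023, Theorem 1.4). The lower bounds below arise because a support may either weaken or strengthen. ♣

## 5. Graphs That Admit Sound Abstraction

**Definition 6 (Bounded expansion).** The *$r$-subdivision* of a graph replaces every edge by a path with $r$ inner vertices. A class has *bounded expansion* if, for each $r\ge0$, the graphs whose $r$-subdivisions occur as subgraphs of its members have bounded average degree. ♠

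This is a standard equivalent definition (Nešetřil and Ossona de Mendez, 2012). It is often stated with at most $r$ inner vertices per edge. Keeping only the most frequent path length shows that the two versions agree.

Given a linear order on a graph's vertices, $w$ is *weakly $r$-reachable* from $s$ if it is the least vertex on some path from $s$ to $w$ with at most $r$ edges. Zhu (2009) proved that a class has bounded expansion exactly when there is an integer function $c$ with the following property. For every $r$, every member has an order in which at most $c(r)$ vertices are weakly $r$-reachable from any vertex. We call $c$ a *reachability bound*.

**Proposition 2 (Repair).** Let $\mathcal K$ have reachability bound $c$, and let $k,L\ge1$ be integers. Put $p=2kc(1)$ and
$$n_0=1,\qquad r_j=3pn_{j-1},\qquad n_j=2^{k+2}L\,r_j\,c(r_j).$$
A $(\mathcal K,k)$-model whose defects are all at most $1/n_L$ has fallacy degree at most $(1+2^{k+1}c(1))/L$.

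The repair directs a link towards its heavier end when the weights differ substantially. When they are almost equal, it chooses the direction so as to keep chains of entailment short. At one of $L$ scales, the intermediate cases affect few statements.

**Proposition 3 (Obstruction).** If $\mathcal K$ is closed under subgraphs and does not have bounded expansion, then $q_2(\mathcal K,\delta)=\infty$ for some $\delta>0$.

**Theorem 1 (Sound abstraction, necessary and sufficient conditions).** Let $\mathcal K$ be closed under subgraphs and let $k\ge2$. The following are equivalent.

1. $\mathcal K$ has bounded expansion.
2. For every $\delta>0$ there is $\varepsilon>0$ such that every $(\mathcal K,k)$-model with all defects at most $\varepsilon$ has fallacy degree at most $\delta$.
3. For every $\delta>0$, a sampling scheme of some fixed size is $\delta$-sound on all $(\mathcal K,k)$-models.
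4. $q_k(\mathcal K,\delta)<\infty$ for every $\delta>0$.

**Proof.** Proposition 2 gives $1\Rightarrow2$, and Proposition 1 gives $2\Rightarrow3$. Clearly $3\Rightarrow4$. Proposition 3 gives $4\Rightarrow1$. □

## 6. The Size of Sound Abstractions

Reply trees admit small abstractions.

**Proposition 4 (Forests).** For the class $\mathcal F$ of forests and each fixed $k$, we have $q_k(\mathcal F,\delta)=O(\delta^{-3})$.

Let $\mathcal K_\Delta$ be the class of graphs of maximum degree at most $\Delta$.

**Theorem 2 (Tower size).** There is an absolute constant $\Delta_0$ with the following property. For all $\Delta\ge\Delta_0$ and $k\ge1$, there are $c_1,c_2>0$ such that, for all sufficiently small $\delta$,
$$\mathrm{tow}(c_1\delta^{-1/2})\ \le\ q_k(\mathcal K_\Delta,\delta)\ \le\ \mathrm{tow}(c_2\delta^{-1}).$$
The lower bound holds with one theme, ordinary statements and supports only.

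The lower bound needs no complexity assumption. It allows adaptive choices, unlimited computation and errors in both directions.

Proposition 2 may change a few statements completely. Bounded degree allows us to avoid this.

**Theorem 3 (Protecting every statement).** For all $\Delta,k\ge1$ and $0<\delta\le1$, there is $\varepsilon>0$ with the following property. In every $(\mathcal K_\Delta,k)$-model with all defects at most $\varepsilon$, there is a coherent family $y$ such that
$$y_v\subseteq x_v\quad\text{and}\quad\mu(x_v\setminus y_v)\le\delta\qquad\text{for every occurrence }v.$$
Moreover, $y_{(T,s)}$ is an intersection of effective aspects $x_{(T',s')}$ with $T'\subseteq T$.

This repair only adds qualifications that are already expressed for the same themes. By Proposition 1, sampling a bounded number of worlds also gives this stronger form of soundness. The size supplied by our proof is far larger than the upper bound in Theorem 2.

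## 7. Conclusions

For properly typed argumentations with at most $k\ge2$ themes per statement, bounded expansion determines which subgraph-closed classes admit approximately sound homomorphic abstractions of bounded size. Where any such scheme exists, random sampling works and makes no false accusation. The required size depends strongly on the graph: it is polynomial on forests and can be a tower at bounded degree.

### 7.1 Future research directions

We have not determined the exact tower height in Theorem 2. We also do not know whether the per-statement error bound of Theorem 3 extends to all classes of bounded expansion. The optional constraints of Arisaka et al. are not covered here.

## Appendix: table of notations

| Notation | Description | First appears |
|---|---|---|
| $W$, $D$ | worlds and their power set | Section 3.1 |
| $x_v$ | effective aspect of an occurrence | Definition 2 |
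| $\mu$, $\nu$ | weights of worlds and occurrences | Definition 3 |
| $\mathcal I_y$ | canonical interpretation | Section 3.2 |
| $q_k(\mathcal K,\delta)$ | least size of a $\delta$-sound scheme | Definition 4 |
| $c(r)$ | reachability bound | Section 5 |

## Appendix: proofs

### Proof of Lemma 1

(1) Links are respected by **aass**, and arcs within a statement by **manss**. For $T\subseteq\Pi(t.a)$, **pr** gives $\mathcal I(T,t.a)\subseteq\mathcal I(T,a)$, so pointer arcs are respected too.

(2) The constraints **i**, **vi**, **bat** and **mat** are immediate. The hypotheses give **aass**, **ss** and **manss**. Since $\mathcal I_y(T,s)$ depends only on $T\cap\Pi(s)$, **pr** holds for ordinary statements and summary pointers. For $s=t.a$, the pointer arc and **manss** give
$$\mathcal I_y(T,s)\subseteq\mathcal I_y(T\cap\Pi(s),a)\subseteq\mathcal I_y(T\cap(\Pi(s)\cup\{t\}),a).$$

(3) Given a normal model with split worlds, keep one part of each world, chosen with probability proportional to its weight. This gives a coherent family on $W$ with the same expected distance from $x$. Hence the minimum is at most the fallacy degree.

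Conversely, let $y$ be coherent. Number its $N$ occurrences by increasing $|y_v|$, breaking ties by a topological order of the arcs. Let $i(v)$ be the number of $v$. Split each world into parts $0,\dots,N+1$, with almost all its weight on part $0$, and put
$$y'_v=(y_v\times\{0\})\cup(W\times[i(v)]).$$
These sets are coherent, pairwise distinct, non-empty and proper. They are arbitrarily close to $y$, and (2) applies. □

### Proof of Proposition 2

We begin with three observations that are also used later.

First, the two losses of a link differ by the difference of its ends' weights. A link with defect at most $\varepsilon$ therefore satisfies
$$\mu(x_u\setminus x_v)\le\varepsilon+\max\{0,\mu(x_u)-\mu(x_v)\}.\tag{1}$$

Second, in an order witnessing $c(1)$, every statement has fewer than $c(1)$ earlier neighbours. So the skeleton has a proper colouring $\chi$ with values in $[c(1)]$. Define the *rank*
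$$\varphi(T,s)=2c(1)(k-|T|)+\chi(s)+c(1)\cdot\mathbf 1[s\text{ is a pointer}].$$
It takes values in $[p]$, increases strictly along arcs, and differs at the ends of every link.

The third observation repairs short chains.

**Inner-Lemma 1 (Short chains).** Let $S$ be a set of statements that contains all pointers to its members. Discard the occurrences of $S$ and direct every remaining link. Call the remaining arcs and directed links *steps*. Suppose that every step has loss at most $\gamma$, and that any occurrence reachable from another is reachable in at most $r$ steps. Then some coherent family $y$ satisfies
$$\mu(x_v\triangle y_v)\le2^{k+1}c(r)\,r\gamma$$
at every remaining occurrence.

*Inner-proof.* Write $u\leadsto v$ for reachability by zero or more steps. It implies $\mu(x_u\setminus x_v)\le r\gamma$.

Fix an order witnessing $c(r)$. Let $H(v)$ consist of the remaining occurrences of statements weakly $r$-reachable from the statement of $v$. Then $|H(v)|\le2^kc(r)$. If $u\leadsto v$, take a shortest walk and an occurrence $w$ on it whose statement is least. This gives
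$$w\in H(u)\cap H(v),\qquad u\leadsto w\leadsto v.\tag{2}$$
Define
$$z_u=\bigcap\{x_w:w\in H(u),\ u\leadsto w\},\qquad y_v=\bigcup\{z_u:u\leadsto v\}.$$
The family $y$ increases along steps. Since $y_v\supseteq z_v$, we have $\mu(x_v\setminus y_v)\le|H(v)|r\gamma$. By (2), $y_v$ lies in the union of the $x_w$ with $w\in H(v)$ and $w\leadsto v$. Hence $\mu(y_v\setminus x_v)\le|H(v)|r\gamma$ as well.

Give every discarded occurrence the value $W$. An arc leaving a discarded occurrence ends at a discarded occurrence, so the whole family is coherent. Q.E.D.

The *gap* of a link $uv$ is $|\mu(x_u)-\mu(x_v)|$. Charge each link to the later of its statements in the order witnessing $c(1)$. Each statement is charged fewer than $2^kc(1)$ links.

For $j\in[L]$, let $S_j$ consist of the statements charged with a link whose gap lies in $(1/n_j,1/n_{j-1}]$, together with all pointers to them. A statement belongs to at most $2^{k+1}c(1)$ of these sets. Fix $j$ for which the occurrences of $S_j$ have total $\nu$-weight at most $2^{k+1}c(1)/L$, and discard them.

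Call a remaining link *steep* if its gap exceeds $1/n_{j-1}$, and direct it towards its heavier end. Every other remaining link has gap at most $1/n_j$. Direct it towards its end of larger rank. By (1), every step has loss at most $2/n_j$.

A step that is not steep raises the rank and lowers the weight by at most $2/n_j$. Any $p$ consecutive steps therefore include a steep one. Together they raise the weight by at least
$$\frac1{n_{j-1}}-\frac{2p}{n_j}\ge\frac1{2n_{j-1}}.$$
Every walk thus has fewer than $p(2n_{j-1}+1)\le r_j$ steps. Inner-Lemma 1 changes each remaining occurrence by at most $2^{k+2}c(r_j)r_j/n_j=1/L$. Adding the discarded weight proves the proposition. □

### Proof of Proposition 3

Both lower bounds use the following device. Take $2M$ *hidden worlds*, each of weight $1/(4M)$. Assign them *directions* by a uniformly random two-to-one map onto $[M]$. Then assign *signs* in $\{0,1\}$, independently for different directions, in one of two ways.

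- In the *aligned* experiment, the two worlds of a direction receive the same random sign.
- In the *crossed* experiment, they receive opposite signs in random order.

For $\lambda\in\{0,1\}^M$, let $X_\lambda$ contain the hidden worlds whose direction $i$ and sign $\sigma$ satisfy $\lambda_i=\sigma$. Suppose $\lambda$ and $\lambda'$ differ exactly at $i$. In the aligned experiment, $X_\lambda$ and $X_{\lambda'}$ are comparable. In the crossed experiment, each contains a world of direction $i$ that the other omits.

**Inner-Lemma 2 (Hidden pairs).** Fix a graph without attacks, the weights, and a set of further *visible* worlds. Let each $x_v$ have a fixed non-empty proper subset of the visible worlds as its visible part. Let its hidden part be prescribed as empty, everything, or $X_{\lambda(v)}$ for a fixed label $\lambda(v)$. Suppose $x$ is always coherent in the aligned experiment, and always has distance greater than $\delta$ from every coherent family in the crossed experiment. Then a scheme that is $\delta$-sound on the models $\mathcal I_x$ has size at least $\sqrt{M/2}$.

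*Inner-proof.* By Lemma 1, the probabilities of passing in the two experiments differ by at least $1/3$. The abstract model on $Q$ is determined by the directions and signs of the hidden worlds in $Q$. These have the same distribution in both experiments until a direction is seen twice, even under adaptive choices. For size $q\le M$, a repetition has probability at most
$$\sum_{j<q}\frac j{2M-j}\le\frac{q^2}{2M}.$$
Thus $q>M$ or $q^2\ge2M/3$. Q.E.D.

Since $\mathcal K$ lacks bounded expansion, there is $r$ such that it contains $r$-subdivisions of graphs of arbitrarily large minimum degree. Given $M$, take such a graph $F$ with minimum degree at least $2^M$ and with $e$ edges.

**The graph.** Label the vertices of $F$ independently and uniformly from $\{0,1\}^M$. An edge has direction $i$ if its labels differ exactly at $i$. Keep an edge if it has some direction $i$ and each of its ends $s$ meets at most $8\cdot2^{-M}\deg_F(s)$ edges of direction $i$.

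An edge has a direction with probability $M2^{-M}$. Given its labels, the expected number of edges of that direction at an end $s$ is at most $2\cdot2^{-M}\deg_F(s)$. By Markov's inequality, it is then kept with probability at least $1/2$. Fix a labelling that keeps at least $eM2^{-M-1}$ edges.

Our skeleton consists of all vertices of $F$ and the subdivided kept edges. All statements are ordinary, all edges are supports, and everything carries the two themes $t_1,t_2$. Write $s^-=(\{t_1,t_2\},s)$ and $s^+=(\{t_1\},s)$. The third occurrence of $s$ receives the same set as $s^+$.

**The sets.** The visible worlds are $0,\dots,2r+1$, each of weight $1/(4r+4)$. A kept edge joins a vertex $u$ whose label has even parity to a vertex $v$ whose label has odd parity. Write its path as $u=u_0,u_1,\dots,u_r,v$, and put
$$x_{u_h^-}=\{0,\dots,h\}\cup X_{\lambda(u)},\qquad x_{u_h^+}=\{0,\dots,2r-h\}\cup X_{\lambda(u)},$$
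$$x_{v^-}=x_{v^+}=\{0,\dots,r\}\cup X_{\lambda(v)}.$$
Isolated vertices are treated as $u_0$ or $v$ according to parity. In the aligned experiment, this family is coherent.

Let $\nu=(\nu_1+\nu_2)/2$. The distribution $\nu_1$ picks a kept path uniformly and then one of its $2r+2$ occurrences $u_h^\pm$. The distribution $\nu_2$ gives weight $\deg_F(s)/(4e)$ to each of $s^-$ and $s^+$, for $s\in V(F)$.

**The distance.** Consider the crossed experiment and a coherent family $y$. Call a path *intact* if $y_{u_h^-}\subseteq y_{u_{h+1}^-}$ and $y_{u_{h+1}^+}\subseteq y_{u_h^+}$ for all $h<r$. On any other path, one of these inclusions is reversed, so $y$ differs from $x$ at a visible world of some $u_h^\pm$. If at least half the paths are not intact, then
$$\operatorname{dist}(x,y)\ge\frac1{32(r+1)^2}.$$

On an intact path, comparability of $y_{u_r^-}$ and $y_{v^-}$, together with the arc $u_r^-\to u_r^+$, gives
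$$y_{u^-}\subseteq y_{v^-}\quad\text{or}\quad y_{v^-}\subseteq y_{u^+}.$$
The family $x$ violates each of these inclusions at a hidden world of the path's direction.

Let $a(s)$ count the directions in which $y$ differs from $x$ at $s^-$ or $s^+$. If at least half the paths are intact, then
$$\sum_{s\in V(F)}a(s)\cdot8\cdot2^{-M}\deg_F(s)\ge eM2^{-M-2}.$$
Consequently
$$\operatorname{dist}(x,y)\ge\frac12\sum_s\frac{\deg_F(s)}{4e}\cdot\frac{a(s)}{4M}\ge\frac1{1024}.$$
Inner-Lemma 2 applies with $\delta=1/(2000(r+1)^2)$ for every $M$. □

### Proof of Proposition 4

Root each tree. Ordering by depth gives the reachability bound $c(r)=r+1$. For $j\in[L]$, let $S_j$ consist of the statements at depth congruent to $j$ modulo $L$ and all pointers to them. Each statement lies in at most two such sets, so the occurrences of some $S_j$ have weight at most $2/L$. Discard them.

Suppose all defects are at most $L^{-3}$. Direct every remaining link towards its heavier end, breaking ties arbitrarily. All losses are then at most $L^{-3}$. A shortest walk visits at most $k$ theme sets. Within each, it follows a path in a tree of diameter less than $2L$. Inner-Lemma 1 with $r=2kL$ gives fallacy degree $O_k(1/L)$, and Proposition 1 finishes the proof. □

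### Proof of Theorem 2

For the upper bound, use Proposition 2 with $c(r)=(\Delta+1)^r$ and $L=O(1/\delta)$. We have $n_j\le L2^{An_{j-1}}$ for a constant $A$, so $n_L\le\mathrm{tow}(O(L))$. Now apply Proposition 1.

The lower bound uses two published results.

- **Expanders** (see Hoory, Linial and Wigderson, 2006). For every $\theta>0$ there is $d$ such that, for every $n$, some union of $d$ perfect matchings between two $n$-element sets satisfies
$$\bigl|e(A,B)-d|A||B|/n\bigr|\le\theta d\sqrt{|A||B|}\tag{3}$$
for all subsets $A,B$ of the two sides. Edges are counted with multiplicity. We call this a *$\theta$-expander*.
- **Depth-robust graphs** (Schnitger, 1983; see Blocki et al., 2022, Section 1). There are $a\ge1$ and $0<b<1$ such that, for every large $P$, some acyclic digraph on $P$ vertices has indegree at most $a$ and retains a path of length at least $b\sqrt P$ after deletion of any set of at most $bP$ vertices.

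**Inner-Lemma 3 (Robust branching).** There are constants $\Delta_1$ and $0<\beta<1$ with the following property. For every large $P$, with $n=2^{\lfloor P^{1/3}\rfloor}$, there is a digraph $\Phi_P$ with $P$ rows of $n$ vertices. Its degrees are at most $\Delta_1$, and each edge leads to a later row. After deletion of at most $\beta Pn$ vertices, some remaining vertex reaches at least $n/4$ vertices of one row.

*Inner-proof.* Order Schnitger's graph topologically. At most $bP/2$ vertices have outdegree greater than $2a/b$. Remove their outgoing edges. Replace each vertex by a row and each remaining edge by a $(1/8)$-expander. Put $\beta=b/32$.

After the deletion, at most $bP/2$ rows have lost more than $n/16$ vertices. There is therefore a path of $\lfloor P^{1/3}\rfloor$ expanders whose rows have each lost at most $n/16$ vertices.

Work backwards along this path. Declare a vertex *dead* if it was deleted or if more than half its edges to the next row end at dead vertices. If the next row has at most $n/8$ dead vertices, (3) shows that at most $n/72$ vertices die for the second reason. By induction, every row of the path has at most $n/8$ dead vertices.

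Let $A$ be a non-empty set of live vertices in a row, and let $B$ be its set of live neighbours in the next row. By (3),
$$\frac12\le\frac{|B|}n+\frac18\sqrt{\frac{|B|}{|A|}}.$$
Hence $|B|\ge n/4$ or $|B|\ge4|A|$. A live vertex of the first row therefore reaches at least $n/4$ vertices of some row. Q.E.D.

Fix
$$\alpha=\beta/24,\qquad\theta=\alpha^2/15,\qquad\eta=\alpha\theta/6.$$
Let $d$ be the degree of the $\theta$-expanders, put $C=4d^2$, and let $L$ be large.

**Step 1: fans.** A *fan of level $j$* consists of a *core* and $m_j$ *outputs*, coloured with colours from $[M_j]$. Each core vertex has a *value*, which is a subset of a finite set $R_j$.

At level $0$, the set $R_0$ is a single point. The core is one vertex of value $\emptyset$, joined to $m_0=M_0$ outputs of distinct colours. Here $M_0$ is a sufficiently large constant multiple of $d$.

For $j\ge1$, put
$$m=m_{j-1},\qquad P=\lfloor\theta M_{j-1}/(2C)\rfloor,\qquad n=2^{\lfloor P^{1/3}\rfloor}.$$
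Let $R_j$ consist of $3P$ *cells*, each with $((2P)!)^m$ points. For $i\in[P]$, let $B_i$ be the union of the first $P+i$ cells.

The core contains one copy of $\Phi_P$ for every pair $(g,l)$, where $g$ is a permutation of $R_j$ and $l\in[m]$. A vertex in row $i$ of this copy has value $gB_i$. Its cells are the images under $g$ of the original cells.

There are as many outputs as core vertices, and a $\theta$-expander joins the core to the outputs. In particular, $d$ divides $m_j$. Colour the outputs greedily with $M_j=d^2n$ colours so that outputs adjacent to the same row of the same copy have distinct colours.

We next partition the core into *groups* of size $m$. Both $B_i$ and its complement have between $P$ and $2P$ cells. A set of $\ell\le2P$ cells has size divisible by $\ell^m$, so it can be identified with $[\ell]^m\times[N]$ for some $N$. The first $m$ coordinates give independent partitions into $\ell$ equal parts. Hence there are permutations $\pi_1,\dots,\pi_m$ preserving $B_i$ whose images of the cell partition are independent, both on $B_i$ and on its complement.

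For a vertex of row $i$ of $\Phi_P$ and a permutation $g$, its copies indexed by $(g\pi_l,l)$, for $l\in[m]$, form a group. These groups partition the core. Members of a group have the same value and independent cell partitions inside and outside that value.

If $M_0$ is large enough, then $M_j\ge2^{M_{j-1}^{1/4}}$, and so $M_j^{1/8}\ge2^{M_{j-1}^{1/8}}$. Thus
$$\sqrt{M_L/2}\ge\mathrm{tow}(L).\tag{4}$$

**Step 2: the graph.** A *clamp* consists of two copies of a fan, called *lower* and *upper*, with corresponding outputs identified.

Put $M=M_L$ and $V_{L+1}=\{0,1\}^M\times[m_L]$. For every label $\lambda$, take a clamp of level $L$ with outputs $\{\lambda\}\times[m_L]$. If output $o$ has colour $i$, join $(\lambda,o)$ to $(\lambda',o)$, where $\lambda'$ differs from $\lambda$ exactly at $i$. These *free edges* form a perfect matching of $V_{L+1}$.

Suppose the $N_j$ clamps of level $j\ge1$ have been placed. They are copies of one prototype, whose two cores are partitioned into groups of size $m=m_{j-1}$. For each group $\Gamma$ of the prototype, create $N_j$ clamps of level $j-1$. Choose a $\theta$-expander between these new clamps and the clamps of level $j$. Allot each of its $d$ matchings to $m/d$ members of $\Gamma$. For each member of $\Gamma$, a new clamp takes as an output the copy of that member in the clamp specified by the allotted matching.

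For $j\le L$, let $V_j$ be the set of all core vertices of level $j$. Every vertex of $V_{j+1}$ is an output of exactly one clamp of level $j$. All degrees are at most the absolute constant
$$\Delta_0=\max\{M_0,\Delta_1+3d\}.$$
Make every vertex an ordinary statement and every edge a support, all for one theme. Parallel edges are merged. We identify occurrences with vertices, and let $\nu$ spread weight $1/(L+2)$ uniformly over each $V_j$.

**Step 3: the sets.** Put $\rho=1/(4L+8)$. For $0\le j\le L$, let $Z_j$ consist of two copies $R_j^-$ and $R_j^+$ of $R_j$. Each copy has weight $\rho$, spread uniformly. Let $Z_{L+1}$ be the set of $2M$ hidden worlds. Add two further worlds of weight $\rho$, one belonging to every $x_v$ and the other to none.

For $v\in V_j$, define the rest of $x_v$ as follows.

- On $Z_i$ with $i<j$, it is $R_i^-$.
- On $Z_j$, a lower vertex of value $B$ has the copy of $B$ in $R_j^-$. An upper vertex of value $B$ has all of $Z_j$ except the copy of $B$ in $R_j^+$. A vertex $(\lambda,o)\in V_{L+1}$ has $X_\lambda$.
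- On $Z_{j+1}$, for $j\le L$, it agrees with the outputs of the clamp whose core contains $v$. These outputs all agree there.
- On $Z_i$ with $i>j+1$, it is empty for a lower vertex and all of $Z_i$ for an upper vertex.

The sets increase along the edges of lower fans and decrease along those of upper fans. In the aligned experiment, the free edges also have comparable ends, so $x$ is coherent.

**Step 4: consequences of a nearby coherent family.** Consider the crossed experiment. Put $\xi=\rho/25$, and suppose that a coherent family $y$ satisfies
$$\operatorname{dist}(x,y)\le\frac{\eta\xi}{L+2}.\tag{5}$$
Call $v$ *good* if $\mu(x_v\triangle y_v)\le\xi$, and *bad* otherwise. At most an $\eta$ fraction of each $V_j$ is bad.

A *block* of a lower fan is a set of outputs of distinct colours, together with a good core vertex $z$ such that $y_z\subseteq y_o$ for all those outputs $o$. We call $z$ its *root*. For an upper fan, reverse the inclusion. A fan of level $j$ *works* if at most $Cm_j/M_j$ blocks cover all but $\theta m_j$ of its outputs. A clamp *holds* if both its fans work.

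For $1\le j\le L$, call $v\in V_j$ *anchored* if $x_v\triangle y_v$ contains less than half of each of its cells. The cells are taken in $R_j^-$ for lower vertices and in $R_j^+$ for upper vertices.

We need three facts. We state the first two for lower fans. Complementing the sets gives their upper versions.

(a) *An edge from a good core vertex $u$ to a good output $o$ satisfies $y_u\subseteq y_o$.* Indeed, $\mu(x_o\setminus x_u)\ge\rho/3>2\xi$, which excludes the opposite inclusion.

(b) *A core edge $u\to v$ with anchored ends satisfies $y_u\subseteq y_v$.* One of their common cells lies in $x_v\setminus x_u$. Some world in it is unchanged at both ends, which again excludes the opposite inclusion.

(c) *For $1\le j\le L$, at most a $4\theta$ fraction of the outputs of a holding clamp of level $j-1$ is not anchored.*

To prove (c), let $R$ be the copy of $R_j$ containing the outputs' cells, and let $A$ be their common set $x_o\cap R$. It has $\ell$ cells, where $P\le\ell\le2P$. For a lower block with root $z$, we have $A\subseteq x_z$. The set $U=A\setminus y_z$ therefore has weight at most $\xi$. It contains $A\setminus y_o$ for every output $o$ of the block.

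Suppose $\ell$ outputs of the block each have a cell in $A$ of which at least half lies in $U$. Let $f$ be the sum of the indicator functions of these cells. Independence gives
$$\int f^2\,d\mu\le2\mu(A),\qquad\text{while}\qquad\int_Uf\,d\mu\ge\mu(A)/2.$$
By Cauchy–Schwarz, $\mu(U)\ge\mu(A)/8\ge\rho/24>\xi$, a contradiction.

Thus fewer than $2P$ outputs per block fail the anchoring condition inside $A$. Including uncovered outputs, their total fraction is at most $2PC/M_{j-1}+\theta\le2\theta$. The upper fan gives the same bound inside $R\setminus A$. This proves (c).

**Step 5: at every level, at most an $\alpha$ fraction of the clamps fails to hold.** At level $0$, by (a), a clamp holds if both core vertices are good and at most a $\theta$ fraction of its outputs is bad. The failing fraction is at most $2\eta+\eta/\theta\le\alpha$.

Assume the assertion at level $j-1$. Call a vertex of $V_j$ *exposed* if it is an output of a failing clamp. Call it *spoilt* if it is bad, or is neither exposed nor anchored. By (c), at most a $5\theta$ fraction of $V_j$ is spoilt.

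Consider the level-$j$ clamps in which more than a $2\alpha$ fraction of the core vertices is exposed. Let $s$ be their fraction among all level-$j$ clamps. For a prototype group $\Gamma$, let $\alpha_\Gamma$ be the failing fraction of the clamps created for it. By (3), the clamps under consideration contain at most $mN_j(s\alpha_\Gamma+\theta)$ exposed copies of members of $\Gamma$. The average of $\alpha_\Gamma$ is at most $\alpha$. Averaging gives $2\alpha s\le\alpha s+\theta$, so $s\le\theta/\alpha$.

By Markov's inequality, at most a $5\theta/\alpha$ fraction of the clamps has more than an $\alpha$ fraction of spoilt core vertices. At most a $2\eta/\theta$ fraction has more than a $\theta/2$ fraction of bad outputs. These three kinds of clamp have total fraction at most
$$6\theta/\alpha+2\eta/\theta<\alpha.$$

We show that every other clamp holds. In its lower core, at most a $6\alpha=\beta/4$ fraction is exposed or spoilt. At least half the copies of $\Phi_P$ therefore contain at most $\beta Pn/2$ such vertices.

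In each of these copies, delete the exposed and spoilt vertices. Apply Inner-Lemma 3 to find a *batch* of $n/4$ vertices in one row, all reachable from one vertex. Delete the batch, and repeat until the batches contain more than $\beta Pn/2$ vertices. All vertices used are good and anchored. By (b), each batch has a good vertex $z$ with $y_z\subseteq y_u$ for all its members $u$.

Across the core, there are at most $4m_j/n=Cm_j/M_j$ batches. They cover at least a $\beta/4$ fraction of it. By (3), the fraction of outputs adjacent to no batch is at most $4\theta^2/\beta\le\theta/2$. By (a) and the choice of colours, the good outputs adjacent to one batch form a block. At most a $\theta/2$ fraction of the outputs is bad, so the lower fan works. The same argument applies to the upper fan, completing the induction.

**Step 6: the contradiction.** In the crossed experiment, each free edge has an end at which $y$ differs from $x$ on a hidden world whose direction is that end's colour. At least half of $V_{L+1}$ has such an error.

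Consider a holding clamp of level $L$. If an output in a lower block loses such a world, then the block's root loses it too. Colours within a block are distinct and the root is good, so this happens for at most $4M\xi$ outputs of the block. Upper blocks give the same bound for gained worlds. The fraction of outputs with such an error is therefore at most $2\theta+8C\xi$. Step 5 now gives
$$\frac12\le\alpha+2\theta+8C\xi,$$
which is false for large $L$.

Hence (5) is impossible, and every crossed model has fallacy degree greater than $\eta/(100(L+2)^2)$. Given a small $\delta$, choose the largest $L$ for which this quantity is at least $\delta$. Inner-Lemma 2 and (4) give size at least $\mathrm{tow}(L)$, where $L=\Omega(\delta^{-1/2})$. □

### Proof of Theorem 3

Use the rank $\varphi$ with $p=2k(\Delta+1)$. Each occurrence meets at most $b=2\Delta+2^k$ arcs and links. Put
$$K=\lceil4(b+1)^p/\delta\rceil,\qquad F(t)=K^{t+1},\qquad n=2^{k+1}\Delta.$$
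For the moment, let $\varepsilon\le1/p$. Define the *height* $h_v=\mu(x_v)+\varepsilon\varphi(v)\in(0,2]$. Heights do not decrease along arcs.

Let $N(v)$ consist of the link-neighbours of all occurrences from which $v$ is reachable by zero or more arcs. Then $|N(v)|\le n$, and $N(u)\subseteq N(v)$ for an arc $u\to v$.

In order of increasing height, define $d_0(v)=0$ and
$$d_{i+1}(v)=\max\{d_n(u)+1:\ u\in N(v),\ h_v-h_u>1/F(d_i(v))\},$$
where an empty maximum is $0$. The set of admitted $u$ grows with $i$. The sequence is constant if this set starts empty, and becomes constant once it repeats. Hence $d_{n+1}(v)=d_n(v)$. Writing $d(v)=d_n(v)$, we obtain
$$u\in N(v)\text{ and }d(u)\ge d(v)\quad\Longrightarrow\quad h_v-h_u\le1/F(d(v)).\tag{6}$$
Induction on $i$ also shows that every $d_i$ is non-decreasing along arcs.

**The function $d$ is bounded.** Let $g_0(B)=B+1$. Let $g_{i+1}(B)$ be the result of applying $g_i$ exactly $2F(B)$ times, starting from $0$. We claim that, for $0\le i\le n$ and any set $U=\{v:h_v\le a\}$,
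$$d_{n-i}\le B\text{ on }U\quad\Longrightarrow\quad d<g_i(B)\text{ on }U.$$
This is clear for $i=0$. Suppose it holds for $i$, and let $d_{n-i-1}\le B$ on $U$. Put $U_l=\{v\in U:h_v\le l/F(B)\}$.

For $v\in U_{l+1}$, every $u$ admitted in the definition of $d_{n-i}(v)$ lies in $U_l$. So if $d<B'$ on $U_l$, then $d_{n-i}\le B'$ on $U_{l+1}$, and hence $d<g_i(B')$ there. Start with $U_0=\emptyset$ and $B'=0$, and end with $U_{2F(B)}=U$. This proves the claim.

Since $d_0=0$, we have $d<g_n(0)$ everywhere. This bound is independent of $\varepsilon$, so we may fix
$$\varepsilon=\frac1{(p+1)F(g_n(0))}.$$

**The repair.** Direct every link towards the lexicographically larger pair $(d,\varphi)$. Arcs also increase this pair. Call arcs and directed links steps. By (1) and (6), a step leaving $u$ has loss at most
$$(p+1)\varepsilon+1/F(d(u))\le2/F(d(u)).$$
Let $y_v$ be the intersection of the $x_w$ over all $w$ reachable from $v$ by zero or more steps. This family is coherent and $y_v\subseteq x_v$. Steps never enlarge the theme set, so $y_v$ has the required form.

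A walk whose last step leaves an occurrence with $d=t$ has at most $p(t+1)$ steps. At most $(b+1)^{p(t+1)}$ such last steps are reachable from $v$. Every world in $x_v\setminus y_v$ is lost on some reachable step. Therefore
$$\mu(x_v\setminus y_v)\le\sum_{t\ge0}2\left(\frac{(b+1)^p}{K}\right)^{t+1}\le\delta.\qquad\square$$

## Q & A

**Q1. Two worlds witness any failure of coherence. Why, then, is a tower needed?**

A: Choosing those two worlds requires knowing where the violation is. The lower bound concerns how many worlds must be examined without that knowledge.

**Q2. Do the lower bounds apply to every way of simplifying a model?**

A: They apply to the schemes of Definition 4. They do not cover maps that fail to preserve the Boolean operations, or procedures that analyse formulas describing the concrete aspects.

**Q3. Why does Theorem 1 allow at least two themes?**

A: Proposition 3 uses an arc between two occurrences of one statement. We do not claim the implication $4\Rightarrow1$ for $k=1$. The positive results and the tower lower bound all hold for $k=1$.
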